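\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{observation}{\textbf{Observation}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Multiple Attackers without a Shared Private Chain: Bounds on the Profitable Threshold over All Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much Hashrate do several mining pools need to beat honest mining when none of them can build on another's unpublished blocks? Known answers, such as 21.48\% each for two pools, concern particular withholding strategies. We bound this threshold over all strategies, in a longest-chain model with an honest majority, fixed block rewards and no delay. Under uniform tie-breaking, the threshold of $m\ge2$ equal attackers lies between $28.3\%/m$ and $28.48\%/m$, so it is about 14.2\% for two. The upper bound comes from an attack that hides nothing: the attackers mark their blocks and fork the honest chain in public. For sufficiently small attackers, the total Hashrate that this attack needs is exactly the threshold of joint profit. No use of private chains lowers it, even if the attackers observe each other's private blocks and act as a team. This exact result also holds for first-seen tie-breaking without a network advantage. The proofs place no limit on the length or the number of private chains.
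\end{abstract}

\section{Introduction}
Bitcoin is meant to pay every miner in proportion to his Hashrate \cite{nakamoto}. Eyal and Sirer showed that a pool can earn more by keeping a private chain, and proposed as a defence that honest miners break ties uniformly at random \cite{eyal}. Under this rule, Sapirshtein et al.\ computed that a single optimal attacker profits above 23.21\% of the Hashrate \cite{sapirshtein}.

In practice there are several large pools. After the simulations of Liu et al.\ \cite{liu}, Bai et al.\ solved a Markov chain for two basic selfish miners with private chains of at most four blocks, and obtained a threshold of 21.48\% each \cite{bai}. Later studies report about 12\% for seven attackers \cite{zhang} and 10--11\% for eight \cite{marmolejo,bai2}, and extend the simulations to other protocols \cite{peresini}. These figures are for prescribed strategies. Better strategies have been sought with partially observable decision processes \cite{bai2} and reinforcement learning \cite{squirrl}, but such searches do not certify that a given Hashrate is harmless. The known guarantees against general strategies treat one deviating miner \cite{sapirshtein,kiayias,sakurai}. To apply them to several attackers one has to merge the attackers, which gives them a common private chain.

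This paper addresses the question behind these studies: \emph{What is the profitable threshold of multiple attackers who may use any strategy, but cannot share a private chain?} Our contributions are as follows.

\begin{itemize}
\item Under uniform tie-breaking, attackers who hold at most 28.3\% in total and at most 14.15\% each cannot jointly profit (Theorem~\ref{thm:two}). With 28.48\% in total, however divided, all of them can profit (Theorem~\ref{thm:attack}). The threshold of two equal attackers is therefore between 14.15\% and 14.24\%. Merging them gives only the lower bound 11.6\%.

\item For sufficiently small attackers we identify the threshold exactly (Theorem~\ref{thm:exact}). It equals the threshold $\beta^*$ of a public race in which every block is released at once. This holds for a class of tie-breaking rules that contains the uniform rule and the first-seen rule without a network advantage.

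\item We construct a potential function on arbitrary block trees. It covers chain reactions, multi-party ties and returns to abandoned forks without listing their states.
\end{itemize}

Public forking is not a new idea. It appears in feather-forking \cite{miller} and undercutting \cite{carlsten}, and mining from behind appears in \cite{sapirshtein,nayak}. Our race is the immediate-release game of Kiayias et al.\ \cite{kiayias} with a tie-breaking parameter added, and our model is their strategic-release game with several deviating miners. We linearize the revenue as in \cite{sapirshtein,kiayias}. The main new result is the converse: private chains do not lower the threshold of small attackers at all, and lower that of two equal attackers by less than 0.1 percentage points each.

As in \cite{bai}, an attack is profitable when revenue shares exceed Hashrates. We make no claim about equilibria. Unlike the attackers of \cite{bai}, ours may recognize each other's blocks.

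\section{System Model}

\subsection{System Description}
There are $m$ attackers with Hashrates $\alpha_1,\dots,\alpha_m>0$. All honest miners are represented by \emph{Henry}. We write
\[
\beta=\sum_i\alpha_i,\quad a=\max_i\alpha_i,\quad h=1-\beta,\quad r=\beta/h,
\]
and assume $\beta<1/2$. The blocks form a tree whose root has height $0$. A \emph{tip} is a public block of greatest height. Each step $t=1,2,\dots$ has three parts.
\begin{enumerate}
\item The attackers release any of their private blocks. A block is released together with its ancestors.
\item Each attacker selects a parent, which must be \emph{public or her own}. Henry then draws a tip as his parent.
\item One miner, drawn independently with probability equal to his Hashrate, adds a child to his parent. A block of Henry is released at once.
\end{enumerate}
The attackers' decisions may depend on shared randomness and on the whole history, including all private blocks.

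\subsection{Tie-breaking Logic}
Henry's probabilities may depend on the order in which blocks were mined and released, but not on who mined them. For $0\le\gamma<1$, he uses a \emph{$\gamma$-rule} if
\begin{itemize}
\item[(T1)] each tip other than the earliest released one is drawn with probability at most $\gamma$;
\item[(T2)] this probability equals $\gamma$ when there are two tips.
\end{itemize}
Uniform tie-breaking is a $\frac12$-rule. It produces the probabilities $1/2$ and $1/3$ that \cite{bai} uses for two-party and three-party ties. First-seen tie-breaking without a network advantage is the $0$-rule. Our impossibility results use only (T1).

\subsection{Profitability}
Consider the chain that ends in Henry's parent at step $t$. Let $L_t$ be its length, $H_t$ the number of Henry's blocks on it, and $A_{i,t}$ the number of blocks of attacker $i$. Its \emph{surplus} is
\[
S_t=\sum_iA_{i,t}-\beta L_t=hL_t-H_t .
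\]
An attacker's block adds $h$ to the surplus and Henry's block subtracts $\beta$. Note that $h(t-1)\le\E L_t\le t$.

A Hashrate profile is \emph{vulnerable} if some strategies achieve $\liminf_t\E A_{i,t}/\E L_t>\alpha_i$ for every $i$. It is \emph{safe} if all strategies have $\limsup_t\E S_t/t\le0$. In a safe profile the attackers' joint relative revenue is at most $\beta$, so the profile is not vulnerable. The \emph{profitable threshold} $\alpha_m^*$ is the infimum of those $\alpha$ for which $m$ attackers of Hashrate $\alpha$ form a vulnerable profile.

\begin{lemma}\label{lem:pad}
Move Hashrate from Henry to old or new attackers, leaving him $h'\le h$. Any strategies with surplus $S_t$ give strategies for the new profile with $\E S'_t=(h'/h)\E S_t$. Hence the old profile is safe if the new one is.
\end{lemma}
\begin{IEEEproof}
Let the moved Hashrate imitate Henry, and let the old strategies treat its blocks as his. The tree has the same law as before. Each block attributed to Henry is really his with probability $h'/h$, independently of the tree. Thus $\E S'_t=h'\E L_t-(h'/h)\E H_t$.
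\end{IEEEproof}

\section{State Machine of the Public Attack}
In this section the attackers release every block at once. To tell each other's blocks from Henry's, one bit in the block suffices.

\subsection{Steady-state Analysis}
When Henry finds a block, the attackers may start a \emph{race} by mining on its parent. The race is in state $(d,b)$ when Henry's branch has $b$ blocks and the attackers' branch is $d$ blocks shorter. We call $d$ the \emph{deficit} and $b$ the \emph{stake}. The race starts at $(1,1)$.

Each further block of Henry costs $\beta$. In a tie, the attackers win the prize $b+h$ if they find the next block, and the prize $b$ if Henry extends their branch. They may give up at any time.

For a function $W$ of integers $d\ge0$ and $b\ge1$, define its values after an attacker's block and after Henry's block by
\begin{align*}
W^+(d,b)&=\begin{cases}W(d-1,b)&d\ge1,\\ b+h&d=0,\end{cases}\\
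W^-(d,b)&=\begin{cases}W(d+1,b+1)&d\ge1,\\ \gamma b+(1-\gamma)W(1,b+1)&d=0.\end{cases}
\end{align*}
The best expected gain within $k$ steps is given by $U_0=0$ and
\[
U_{k+1}=\max\{0,\ \beta U_k^++hU_k^--\beta h\}.
\]
These functions increase to a limit $U$ that satisfies
\begin{equation}\label{eq:bellman}
U=\max\{0,\ \beta U^++hU^--\beta h\}.
\end{equation}
With $p=\beta+\gamma h$, the case $d=0$ reads
\begin{equation}\label{eq:tie}
U(0,b)=pb+(1-p)U(1,b+1).
\end{equation}
The threshold of the race is
\[
\beta^*=\beta^*(\gamma)=\inf\{\beta\in(0,\tfrac12):\ U(1,1)>0\}.
\]

\begin{theorem}\label{thm:attack}
We have $0<\beta^*(\gamma)<0.431$ and $\beta^*(1/2)<0.2848$. Under a $\gamma$-rule, every profile with $\beta>\beta^*(\gamma)$ is vulnerable to strategies that release every block at once.
\end{theorem}
\begin{IEEEproof}
Let $q=\beta(1-p)$. By \eqref{eq:bellman}, $U(1,b)\ge\beta(U(0,b)-h)$. With \eqref{eq:tie} this gives $U(0,b)\ge pb+q(U(0,b+1)-h)$, and by iteration
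\[
U(0,1)\ge\frac{p}{(1-q)^2}-\frac{qh}{1-q}.
\]
The right side exceeds $h$, and hence $U(1,1)>0$, if
\begin{equation}\label{eq:cond}
p(1-\beta h)>h^2 .
\end{equation}
This strict inequality holds at $\beta=0.431$ for every $\gamma$, and at $\beta=0.2848$ for $\gamma=1/2$.

The first step of a race costs $\beta h$ in expectation. A race won with $j$ attackers' blocks has at most $2j$ steps and a prize of at most $j$. For $j=1$ its probability is at most $\gamma\beta h$. The expected prize is thus at most $\gamma\beta+\sum_{j\ge2}j2^{2j+1}\beta^j$, which is less than $\beta h$ for small $\beta$. Hence $\beta^*>0$.

Now suppose that $U(1,1)>0$, and choose $k$ with $U_k(1,1)>0$. The attackers repeat the following round, which begins and ends with a single tip. They mine honestly until Henry finds a block, which adds zero expected surplus. They then play the best $k$-step race. If it stops in a tie they play one more step, which adds $pb>0$ in expectation.

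The rounds are independent and identically distributed, and their lengths have geometric tails. By the renewal-reward theorem, $\E S_t/t$ has a positive limit.

For general $\beta>\beta^*$, choose $\beta'<\beta$ at which $U(1,1)>0$. Each attacker spends the fraction $\beta'/\beta$ of her Hashrate on the attack for $\beta'$ and imitates Henry with the rest. By Lemma~\ref{lem:pad} the limit remains positive. All attackers behave alike, so attacker $i$ owns the expected fraction $\alpha_i/\beta$ of their valid blocks. Each of them therefore profits.
\end{IEEEproof}

\subsection{Transient State Analysis}
A simple version of the attack has a closed-form revenue. The attackers race against every block of Henry. When the deficit reaches two, they give up and start a new race against his newest block.

A block of Henry is then orphaned with probability $w$, where $w=\beta(p+(1-p)w)$, that is, $w=\beta p/(1-q)$. The public chain grows at every step, except when an attacker's block directly follows one of Henry's. Its growth rate is $g=1-\beta h$, and the attackers' relative revenue is
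\begin{equation}\label{eq:rev}
R=1-\frac{h(1-w)}{1-\beta h}.
\end{equation}
This exceeds $\beta$ exactly when \eqref{eq:cond} holds.

We estimate the profitable delay by the mean-value accounting of \cite{bai}, with constant total Hashrate. The first difficulty period is stretched by the factor $1/g$, and later periods have normal length. If $R>\beta$, the attackers are ahead after $k$ periods when $kR>\beta(k-1+1/g)$, that is, when
\begin{equation}\label{eq:lag}
k>\beta^2/(w-\beta h).
\end{equation}

\section{Analysis of Arbitrary Strategies}
A hidden block offers two benefits. It can tie with Henry's next block, but under a $\gamma$-rule a tie reached from behind is just as good. It also gives a head start, but only its owner can use that, while the other attackers mine at heights already reached. We now turn this comparison into a proof.

\subsection{A Potential on Block Trees}
Let $L$ be the greatest height of a public block and $K$ that of any block. The \emph{lead} is $\ell=K-L$, and blocks of height $K$ are \emph{top blocks}. The tree is in one of three modes:
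\begin{itemize}
\item \emph{open} if $\ell=0$;
\item \emph{single} if $\ell=1$ and there is one top block;
\item \emph{deep} otherwise.
\end{itemize}
A block mined on a top block while $\ell\ge1$ is a \emph{record}. Only the owner of that top block can mine it. This is the only consequence of unshared private chains that we need.

We give each block an integer \emph{label}, which underestimates the number of Henry's blocks on its chain. The root has label $0$, and $\nu$ denotes the largest label. To \emph{cut at $n$} is to replace every label above $n$ by $n$. A new block whose parent has label $n$ is handled as follows, where $\nu$, $L$ and the mode refer to the tree before it is added.
\begin{itemize}
\item \emph{(Attacker's block)} It gets label $n$. If $n<\nu$, some older block of height $L$ has label $n$, and the new block has height at least $L$, we cut at $n$.
\item \emph{(Henry's block)} It gets label $n+1$. If $n<\nu$, we cut at $n+1$. If $n=\nu$ and the mode is deep, we cut at $\nu$.
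\end{itemize}
Releases do not change labels. All labels $0,\dots,\nu$ occur, and the following invariants hold.
\begin{itemize}
\item[(I1)] A label is at most the number of Henry's blocks on the chain ending in its block.
\item[(I2)] All blocks higher than $L$, and the earliest released tip, have label $\nu$.
\item[(I3)] For each $n<\nu$, at most one block of height $L$ has label $n$.
\end{itemize}
Invariant (I1) holds because cuts only lower labels. An attacker's block causes a cut exactly when it would violate (I2) or (I3), and the cut repairs the violation. A release that raises $L$ moves it to a height where all labels are $\nu$.

Henry's block is the earliest released at its height and ends up with the largest label. It increases $\nu$ only in the open and single modes. In those modes no block is higher than it, and at most one other block is equally high. So it also preserves (I2) and (I3).

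For $n<\nu$, \emph{fork $n$} is the set of all blocks, public or private, with label $n$. Its deficit $d_n\ge0$ is $L$ minus its greatest height, and its stake is $b_n=\nu-n$.

Call $W$ \emph{admissible} if it is finite and nonnegative and, with $\delta=W-W^-$,
\begin{itemize}
\item[(W1)] $W(1,1)=0$, $W(0,b)\le b$, and $W$ is nondecreasing in $b$;
\item[(W2)] $\delta\ge0$;
\item[(W3)] $W^+-W\le h+\delta/r$.
\end{itemize}
Condition (W3) is equivalent to $W\ge\beta W^++hW^--\beta h$. At $(1,1)$ it gives $W(0,1)\le h$. Conditions (W1) and (W2) give $W(1,b+1)\le b$, $W(0,b)\ge\gamma b$, and
\begin{equation}\label{eq:mono}
W(d+1,b)\le W^-(d,b)\le W(d,b).
\end{equation}

Fix an admissible $W$ and a constant $c\ge0$. Fix also a function $e\ge0$ of the set of top blocks. It must vanish when there is one top block, and grow by at most $\varepsilon$ when a block joins the set, where $0\le\varepsilon\le h$. Put $B=0$ if $\ell=0$, and $B=c(\ell-1)+e$ otherwise. The potential is
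\begin{equation}\label{eq:phi}
\Phi=hK-\nu+B+\sum_{n<\nu}W(d_n,b_n).
\end{equation}
Initially $\Phi=0$. We write $\delta_n=\delta(d_n,b_n)$ for $n<\nu$, $\delta_\nu=0$, and $D=\sum_n\delta_n$. We can afford to sum over all forks because an attacker's block advances only one of them, while Henry's block sets all of them back.

\begin{lemma}\label{lem:step}
Under (T1), the following statements hold.

(a) Given the history up to the releases of step $t$, the expectation of $S_t$ is at most $\Phi$.

(b) A release that raises $L$ increases no term of \eqref{eq:phi} and lowers $\Phi$ by at least $D$. Other releases leave $\Phi$ unchanged.

(c) A record has $\Delta\Phi=h+c-e$. Any other attacker's block, with parent label $n$, has $\Delta\Phi\le h+\delta_n/r$. For such a block, moreover:
\begin{itemize}
\item if $n<\nu$ and $d_n\ge1$, its only possible effect on \eqref{eq:phi} is to move fork $n$ to $(d_n-1,b_n)$;
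\item in all other cases with $\ell\ge1$, $\Delta\Phi\le\varepsilon+\delta_n/r$.
\end{itemize}

(d) Let $\kappa=\beta$ in the open and single modes. In the deep mode let $\kappa=c$ if $\ell\ge2$, and $\kappa=e$ if $\ell=1$. Given that Henry finds the block, $\E\Delta\Phi\le-\kappa-D$.
\end{lemma}
\begin{IEEEproof}
(a) By (I1), a tip with label $n$ has surplus at most $hL-n$. By (I2), (I3) and (T1), Henry draws a tip in fork $n$ with probability at most $\gamma$, and only if $d_n=0$. The expected surplus is thus at most $hL-\nu+\sum_{d_n=0}\gamma b_n\le\Phi$.

(b) If $L$ rises, then $K$, $\nu$ and the stakes stay fixed, $B$ does not increase, and every deficit grows. Apply \eqref{eq:mono}. Otherwise nothing in \eqref{eq:phi} changes.

(c) A record raises $K$ and $\ell$ by one and is the only top block. Any other block increases $hK+B$ by at most $h$ if $\ell=0$, and by at most $\varepsilon$ if $\ell\ge1$. For $n=\nu$ nothing else changes.

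For $n<\nu$ and $d_n\ge1$, the block has height at most $L$ and causes no cut, so (W3) applies. For $d_n=0$, a cut lowers $\nu$ by $b_n$, removes the forks from $n$ upward, and lowers the other stakes. This adds at most $b_n-W(0,b_n)$, which is at most $\delta_n/r$ by (W3). Without a cut, $\Phi$ is unchanged.

(d) Let $n$ be the label of Henry's parent, and put
\[
X=\sum_{k<\nu}\big(W(d_k+1,b_k+1)-W(d_k,b_k)\big).
\]
We claim that
\begin{equation}\label{eq:henry}
\Delta\Phi\le X-\kappa+\mathbf 1_{n<\nu}\big(b_n-W(1,b_n+1)-h\mathbf 1_{\ell\ge1}\big).
\end{equation}
In every case, each old fork that survives gains one unit of deficit and at most one unit of stake.

Let $n=\nu$. In the open mode, $hK-\nu$ changes by $h-1=-\beta$ and a new fork appears at $(1,1)$, with value $0$. In the single mode, it changes by $-1$ and a new fork appears at $(0,1)$, with value at most $h$. In the deep mode, it is unchanged and $B$ falls by $\kappa$.

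Let $n<\nu$. The largest label becomes $n+1$, fork $n$ moves to $(1,1)$, and the forks above it disappear. The term $hK-\nu+B$ changes by $b_n-\beta$ in the open mode, by $b_n-\beta-h$ in the single mode, and by $b_n-1-\kappa$ in the deep mode. This proves \eqref{eq:henry}.

Finally, $b_n-W(1,b_n+1)\ge0$, and fork $n$ is drawn with probability at most $\gamma\mathbf 1_{d_n=0}$. Taking expectations in \eqref{eq:henry} gives the bound $-\kappa+\sum_{k<\nu}(W^--W)(d_k,b_k)=-\kappa-D$.
\end{IEEEproof}

\subsection{The Exact Threshold of Small Attackers}

\begin{theorem}\label{thm:exact}
For every $\gamma\in[0,1)$ there is $a_0>0$ such that, under (T1), every profile with $a\le a_0$ and $\beta\le\beta^*(\gamma)$ is safe. Under a $\gamma$-rule, a profile with $a\le a_0$ is therefore vulnerable if and only if $\beta>\beta^*(\gamma)$.
\end{theorem}

We will take $W=U$. Call a state $(d,b)$, or a fork in that state, \emph{live} if $d=0$ or $U(d,b)>1/2$.

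\begin{lemma}\label{lem:U}
At $\beta=\beta^*$ the function $U$ is admissible. There is $\eta\in(0,h-\frac12]$ such that $\delta\ge\eta$ in every live state.
\end{lemma}
\begin{IEEEproof}
Each $U_k(1,1)$ is continuous in $\beta$, so the set of $\beta$ with $U(1,1)>0$ is open. Hence $U(1,1)=0$ at $\beta^*$.

Induction on $k$ gives
\[
0\le U_k(d,b+1)-U_k(d,b)\le r^d,
\]
since $\beta r^{d-1}+hr^{d+1}=r^d$ and $\mu:=p+(1-p)r<1$. Thus $U$ is nondecreasing in $b$, and $U(1,b+1)\le rb$. By \eqref{eq:tie}, $U(0,b)\le\mu b$ and $U(1,b+1)\le\lambda U(0,b)$, where $\lambda=r/\mu<1$.

We next show by induction on $k$ that $U_k(d+1,b+1)\le\lambda U(d,b)$. The case $d=0$ has just been proved. For $d\ge1$, the hypothesis bounds $U_{k+1}(d+1,b+1)$ by
\[
\max\{0,\ \lambda(\beta U^++hU^-)(d,b)-\beta h\}\le\lambda U(d,b).
\]
It follows that $U$ is finite, and that $\delta\ge(1-\lambda)U$ for $d\ge1$. For $d=0$, \eqref{eq:tie} gives $\delta=r(b-U(0,b))\ge r(1-\mu)$. Condition (W3) follows from \eqref{eq:bellman}. Take $\eta=\min\{(1-\lambda)/2,\ r(1-\mu),\ h-\frac12\}$.
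\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:pad} we may add small attackers until $\beta=\beta^*$. Set $c=\beta h/(h-\beta)$, $\rho=(1-\gamma)h\beta^3/4$, and
\[
a_0=\min\Big\{\frac\beta2,\ \frac{h(1-2\beta)}{4c},\ \frac{\rho\eta}{4c}\Big\}.
\]
Let $x$ be the total Hashrate of the owners of top blocks if $\ell\ge1$, and let $x=0$ if $\ell=0$. Take $W=U$, and $e=\beta+cx/h$ when there are several top blocks. A new top block raises $e$ by at most $\beta+2ac/h\le\frac12$, so we may take $\varepsilon=\frac12$.

\emph{Drift.} We assign a nonnegative \emph{loss} to the attackers' moves. A release that raises $L$ loses $D$. An attacker's block loses
\[
h+D/r+c\,\mathbf 1_{\rm record}-\Delta\Phi .
\]
Let $Z_t$ be the total loss in step $t$. By Lemma~\ref{lem:step}(b), the change of $\Phi$ plus the loss is at most $0$ for a release. For the new block, its expectation is at most
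\[
\beta(h+D/r)+cx-h(\kappa+D)=\beta h+cx-h\kappa .
\]
This is $0$ in the open mode and at most $ac$ in the single mode. In the deep mode it is at most $\beta h+c\beta-hc=0$ if $\ell\ge2$, and equals $\beta h+cx-he=0$ if $\ell=1$. Let $N_T$ count the steps up to $T$ whose block is mined in the single mode, and let $\Phi_T$ be the potential after step $T$. Then
\begin{equation}\label{eq:drift}
\E\Phi_T+\E\sum_{t\le T}Z_t\le ac\,\E N_T .
\end{equation}

\emph{Hiding a block forces a loss.} Lemmas~\ref{lem:step} and~\ref{lem:U}, with $r<1$, give two facts.
\begin{itemize}
\item[(F1)] If a fork is live, then a release that raises $L$ loses at least $\eta$. So does every attacker's block whose parent is outside that fork.
\item[(F2)] In the single mode, an attacker's block that is not a record either loses at least $\eta$, or moves a fork from some $(d,b)$ to $(d-1,b)$ with $U(d-1,b)>\frac12$.
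\end{itemize}
For (F2), note that every other such block has $\Delta\Phi\le\frac12+D/r$.

Suppose that block $t$ is mined in the single mode, and let Alice own the top block. We show that $Z_t+\dots+Z_{t+3}\ge\eta$ with conditional probability at least $\rho$. At each stage below, we may assume that no loss of size $\eta$ has occurred yet.

With probability at least $\beta/2$, block $t$ is found by an attacker other than Alice. By (F2) it moves a fork to a live state $(d-1,b)$ with $U(d-1,b)>\frac12$. By (F1) no release raises $L$, so the mode remains single.

With probability at least $\beta/2$, block $t+1$ is also found by an attacker other than Alice. By (F1) and (F2) it moves the same fork to $(d-2,b)$, and no other fork is live. Again the mode remains single.

At most one fork now has deficit $0$. So with probability at least $(1-\gamma)h$, Henry finds block $t+2$ on a tip with label $\nu$. The mode becomes open, with a new fork at $(0,1)$ and the old one at $(d-1,b+1)$. Both are live, because $U$ is nondecreasing in $b$.

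With probability $\beta$, an attacker finds block $t+3$. Its parent is outside at least one of these two forks, so it loses at least $\eta$. The product of the four probabilities is at least $\rho$.

\emph{Conclusion.} Summing over $t\le T-3$ gives
\[
\rho\eta\,\E N_{T-3}\le4\,\E\sum_{t\le T}Z_t .
\]
Since $4ac\le\rho\eta$, \eqref{eq:drift} yields $\E\Phi_T\le3ac$. By Lemma~\ref{lem:step}(a) and (b), $\E S_t\le3ac$ for all $t$.
\end{IEEEproof}

\subsection{Two or More Attackers}
The constant $a_0$ above is only about $10^{-4}$ for $\gamma=1/2$. By giving up less than $0.2$ percentage points of total Hashrate, we can allow one attacker to hold half of it.

\begin{theorem}\label{thm:two}
Suppose that (T1) holds with $\gamma=1/2$, as it does for uniform tie-breaking. Then every profile with $\beta\le0.283$ and $a\le0.1415$ is safe.
\end{theorem}

By Lemma~\ref{lem:pad} we may assume that $\beta=0.283$, $h=0.717$ and $a\le\beta/2$. Define $W$ by Table~\ref{tab:W} for $b\le7$, and for $b\ge8$ by
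\begin{equation}\label{eq:tail}
W(d,b)=0.4\max\{0,\ (2b+1)2^{-d}-1\}.
\end{equation}

\begin{table*}[t]
\centering
\caption{The function $W$. Entries with $b\le8$ and $d\ge5$ are zero. For $b\le7$, parentheses give $\beta W^++hW^--\beta h$, rounded up, wherever it is nonnegative.}
\label{tab:W}
\begin{tabular}{c|ccccccc|c}
\hline
$d\backslash b$&1&2&3&4&5&6&7&8\\ \hline
0&.717 (.7168)&1.447 (1.4462)&2.19 (2.187)&2.98 (2.972)&3.82 (3.814)&4.68 (4.678)&5.57 (5.566)&6.4\\
1&0 (0)&.21 (.2095)&.455 (.453)&.73 (.727)&1.13 (1.122)&1.69 (1.681)&2.31 (2.306)&3\\
2&0&0&.004&.05 (.004)&.12 (.117)&.34 (.333)&.78 (.774)&1.3\\
3&0&0&0&0&0&0&.08 (.036)&.45\\
4&0&0&0&0&0&0&0&.025\\ \hline
\end{tabular}
\end{table*}

\begin{lemma}\label{lem:W}
This $W$ is admissible for $\gamma=1/2$. For $d\ge1$ and $(d,b)\ne(1,1)$, it also satisfies
\begin{equation}\label{eq:W4}
W^+-W\le h-\beta+2\delta/r .
\end{equation}
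\end{lemma}
\begin{IEEEproof}
Condition (W1) is immediate. For $b\le7$, (W2) and (W3) can be read from the table. Inequality \eqref{eq:W4} follows from (W3) if $\delta\ge0.112>\beta r$, and it is trivial if $W^+\le h-\beta=0.434$. This leaves $(2,3)$, $(2,4)$ and $(3,7)$. There the left sides are $0.451$, $0.68$ and $0.70$. Since $2/r>5$, the right sides exceed $0.454$, $0.684$ and $0.709$.

For $b\ge8$ and $d=0$, we have $W=0.8b$ and $\delta=0.1(b-1)$. Condition (W3) reads $0.2b\le\delta/r$, which holds.

For $b\ge8$ and $d\ge1$, put $y=(2b+1)2^{-d}$ and $f(y)=0.4\max\{0,y-1\}$. Then $W=f(y)$, $W^+=f(2y)$ and $W^-\le f(0.6y)$, so (W2) holds. The function
\[
\beta f(2y)+hf(0.6y)-f(y)
\]
is at most $0.4\beta$ for $y\le1$. It decreases for $y\ge1$, because $2\beta+0.6h<1$. Hence $W^+-W\le0.4+\delta/r$, which implies both (W3) and \eqref{eq:W4}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
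Take $c=\varepsilon=\beta$, and $e=\beta$ when there are several top blocks. Then $\kappa=\beta$ in every mode. Let $J=1$ if $\ell\ge1$ and some fork is at $(0,1)$, and let $J=0$ otherwise. We show that $\Psi=\Phi-\beta J$ is a supermartingale.

\emph{Releases.} If a release changes $J$ from $1$ to $0$, it raises $L$, and the value of the fork at $(0,1)$ falls from $h$ to $0$. By Lemma~\ref{lem:step}(b), no release increases $\Psi$.

\emph{Henry's block.} We claim that $\E\Delta\Psi\le-\beta-D$. For $J=0$ this follows from Lemma~\ref{lem:step}(d). For $J=1$, whichever tip Henry draws, the fork at $(0,1)$ contributes at most
\[
\max\{W(1,2),\,1-h\}-h=\beta-h
\]
to the right side of \eqref{eq:henry}. The change of $J$ adds at most $\beta$. The sum $2\beta-h=-0.151$ is below $-\delta(0,1)=-0.112$. The other forks are bounded as before, which proves the claim.

\emph{An attacker's block.} In the open mode $J=0$, so $\Delta\Psi\le h+D/r$. Now let $\ell\ge1$. A record leaves $J$ unchanged. It has $\Delta\Psi=1$ if there is one top block, and $\Delta\Psi=h$ if there are several. Every other block satisfies
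\begin{equation}\label{eq:G}
\Delta\Psi\le G:=\min\{h+D/r,\ h-\beta+2D/r\}.
\end{equation}
To see this, let $n$ be its parent's label.
\begin{itemize}
\item If $n<\nu$ and $d_n\ge1$, then $J$ does not decrease, and \eqref{eq:G} follows from (W3) and \eqref{eq:W4}. The one exception is a move from $(1,1)$ to $(0,1)$. That move changes $J$ from $0$ to $1$, so $\Delta\Psi=h-\beta$.
\item Otherwise Lemma~\ref{lem:step}(c) gives $\Delta\Psi\le\beta+D/r+\beta J$. This is at most $G$, because $2\beta\le h$, and because $J=1$ implies $D/r\ge0.112/r>\beta$.
\end{itemize}

\emph{Drift.} Weighted by Hashrate, Henry contributes at most $-\beta h-hD$ to $\E\Delta\Psi$. If every attacker's block would give $\Delta\Psi\le h+D/r$, the attackers contribute at most $\beta h+hD$.

In the remaining case, $\ell\ge1$, there is one top block, its owner mines on it, and $G<1$. Her Hashrate is at most $\beta/2$, so the attackers contribute at most
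\[
\frac\beta2(1+G)\le\frac\beta2\Big(2h+\frac{2D}{r}\Big)=\beta h+hD .
\]
Thus $\E\Psi\le0$ at all times, and $\E S_t\le\beta$ by Lemma~\ref{lem:step}(a).
\end{IEEEproof}

\section{Numerical Results}
The figures below follow from the preceding theorems and formulas. No simulation is used.

\begin{observation}
\textit{Under uniform tie-breaking, $0.283\le m\alpha_m^*\le\beta^*(1/2)<0.2848$ for every $m\ge2$, and $m\alpha_m^*=\beta^*(1/2)$ for all sufficiently large $m$.}
\end{observation}

This combines Theorems~\ref{thm:attack}--\ref{thm:two}. Table~\ref{tab:cmp} compares it with the published thresholds of basic selfish mining. A single attacker needs 23.21\% \cite{sapirshtein}. Dividing her into two equal pools raises the required total by about five percentage points. Division into more equal pools adds less than $0.18$ points. Hence a limit on pool size alone cannot push the total threshold above 28.48\%.

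\begin{table}[h]
\centering
\caption{Profitable threshold of each of $m$ equal attackers.}
\label{tab:cmp}
\begin{tabular}{c|c|c}
\hline
$m$&Basic selfish mining&All strategies\\ \hline
2&21.48\% \cite{bai}&14.15\%--14.24\%\\
7&about 12\% \cite{zhang}&4.04\%--4.07\%\\
8&about 10\% \cite{bai2}&3.53\%--3.56\%\\ \hline
\end{tabular}
\end{table}

\begin{observation}
\textit{Against sufficiently small attackers, uniform tie-breaking tolerates less total attacking Hashrate than first-seen tie-breaking without a network advantage.}
\end{observation}

Kiayias et al.\ proved that honest mining is a best response in the immediate-release game for a miner whose Hashrate is at most the root of $2z^2=(1-z)^3$, about $0.361$. They estimated the true threshold at $0.42$ \cite{kiayias}. By Theorem~\ref{thm:attack} with $m=1$, their bound is a lower bound on $\beta^*(0)$. Theorem~\ref{thm:exact} extends it to any number of small attackers who may withhold blocks.

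The network model of \cite{eyal} lies between the two rules. It grants the probability $\gamma$ only to a block prepared in advance, so (T2) fails when $\gamma>0$. For $\gamma\le1/2$, Theorem~\ref{thm:two} still applies, and the public attack runs as under the $0$-rule. In that model we obtain only $0.283\le m\alpha_m^*<0.431$ for $m\ge2$.

\begin{observation}
\textit{Under uniform tie-breaking and mean-value accounting, two attackers with 22\% each profit after two difficulty periods.}
\end{observation}

At $\beta=0.44$ we have $w\approx0.3613$. By \eqref{eq:rev}, each attacker earns about 26.3\% of the rewards, and the right side of \eqref{eq:lag} is about $1.7$. With basic selfish mining, the same attackers wait 51 periods \cite{bai}.

\section{Conclusion}
We have bounded, over all strategies, the profitable threshold of attackers who share no private chain. Under uniform tie-breaking, any two or more equal attackers need between 28.3\% and 28.48\% in total. Under every $\gamma$-rule, the threshold of sufficiently small attackers is exactly that of a public race. Defences aimed only at withheld blocks do not touch this race. We have not determined whether $m\alpha_m^*=\beta^*$ for small $m$. The exact threshold also remains open when one attacker dominates the others, and when blocks prepared in advance have a network advantage.

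\end{document}
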